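# Tight Bayesian Regret Rates for Strategyproof Bandits with Private Contexts and Standard Gaussian Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

When patients or users report their own contexts, a bandit algorithm must explore without making misreporting profitable. The best known Bayesian regret guarantee for such strategyproof algorithms is $\widetilde O(T^{2/3})$. We study how far it can be improved when the features, Gaussian prior and type distribution are fixed and the horizon $T$ is known. For the standard instance, in which the mean rewards of all type–action pairs are independent standard Gaussians, we determine the optimal order in $T$ for any $M\ge2$ types and $K\ge2$ actions. With two actions, it is $T^{2/9}$ for two types and $T^{1/3}$ for more. With three actions, it is $\log^2T$ for two types and $\log^3T$ for more. With at least four actions, it is $\log^2T$, the same as with public types. The existing CGT-UCB algorithm, with its prescribed tuning, incurs $\Omega(T^{1/3})$ regret in all these cases. For arbitrary fixed linear features and nondegenerate Gaussian priors, we obtain regret $O(T^{1/3})$, $O(\log^3T)$ or $O(\log^2T)$, according to a rank of the features.

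## 1 Introduction

In an adaptive clinical trial, a doctor chooses treatments using information that patients supply. Learning requires occasionally giving a treatment that looks inferior, and a patient may be able to avoid it by describing her symptoms differently. Incentivized exploration addresses a related conflict by withholding past outcomes from agents (Mansour et al., 2020; Immorlica et al., 2019). Hu & Duan (2025) study the case of public estimates, where the allocation rule alone must make truthful reporting optimal.

The closest work to ours is Anonymous (2026). It proves a frequentist minimax lower bound of $\Omega(T^{2/3})$ for strategyproof linear bandits and proposes Confidence-Gated Truthful UCB (CGT-UCB), whose frequentist and Bayesian regret are $\widetilde O(T^{2/3})$. Its hard instances change with $T$, and it gives no Bayesian lower bound for general strategyproof algorithms. Averaging its frequentist guarantees over a fixed Gaussian prior suggests a rate near $T^{1/3}$. With public types, however, the rate for a fixed prior is only $\log^2T$ (Lai, 1987; Atsidakou et al., 2023). This leaves the following question.

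*For a fixed Gaussian prior, how much Bayesian regret does strategyproofness force?*

**Table 1:** Bayesian regret on the standard instance (Definition 2). Constants depend on $M$, $K$ and the type distribution.

| Setting | $K=2$ | $K=3$ | $K\ge4$ |
|---|---|---|---|
| Optimal, public types | $\Theta(\log^2T)$ | $\Theta(\log^2T)$ | $\Theta(\log^2T)$ |
| Upper bound of Anonymous (2026) | $\widetilde O(T^{2/3})$ | $\widetilde O(T^{2/3})$ | $\widetilde O(T^{2/3})$ |
| **Optimal strategyproof, $M=2$** | $\Theta(T^{2/9})$ | $\Theta(\log^2T)$ | $\Theta(\log^2T)$ |
| **Optimal strategyproof, $M\ge3$** | $\Theta(T^{1/3})$ | $\Theta(\log^3T)$ | $\Theta(\log^2T)$ |

We make three contributions.

- **Baseline regret and lower bounds.** Section 3 shows that CGT-UCB has regret $\Omega(T^{1/3})$ on the standard instance, and gives the lower bounds in Table 1.
- **An algorithm for arbitrary features.** A small probability of a clearly bad action can deter misreporting. Section 4.1 uses this to obtain polylogarithmic regret whenever every type's feature differences span at least two dimensions.
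- **Faster rates for two types.** An action can be sampled in advance, while it still looks best and incentives do not bind. Section 4.2 uses this to attain the two remaining entries of Table 1, including $T^{2/9}$.

## 2 Problem Formulation

We use the Bayesian model of Anonymous (2026), with $M,K\ge2$. Each type–action pair has a known feature $\phi(m,a)\in\mathbb R^d$ of norm at most one, and mean reward $\mu_{m,a}=\langle\phi(m,a),\theta^*\rangle$. The prior is $\theta^*\sim\mathcal N(\mu_0,\Sigma_0^{-1})$ with $\Sigma_0\succ0$. In round $t\le T$, a private type $I_t$ is drawn independently from a distribution $\beta$ with full support. Given the history $\mathcal F_t$, the system assigns a distribution $q_m^t$ over actions to each report $m$. It draws $A_t$ accordingly and observes $\mu_{I_t,A_t}$ plus independent $\mathcal N(0,\sigma^2)$ noise. The horizon is known.

Write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$. The posterior means $\hat\theta_t=\mathbb E_t\theta^*$ and $\hat\mu_{m,a}(t)=\mathbb E_t\mu_{m,a}$ are public.

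**Definition 1 (Strategyproofness).** *A policy is strategyproof if $\langle q_m^t-q_j^t,\hat\mu_m(t)\rangle\ge0$ for all rounds, histories and types $m,j$.*

As in the earlier work, agents report truthfully under such a policy, including when indifferent.

Let $\Delta_{m,a}=\max_b\mu_{m,b}-\mu_{m,a}$ and $D_m=\max_a\Delta_{m,a}$. Define $\hat\Delta_{m,a}$ and $\hat D_m$ in the same way from $\hat\mu$, and let $\hat a_m$ be a greedy action, with a fixed tie-breaking rule. The quantity
$$H_m(t)=\mathbb E_t\max_a\mu_{m,a}-\max_a\hat\mu_{m,a}(t)$$
is a nonnegative supermartingale by Jensen's inequality. The Bayesian regret is
$$\mathrm{BR}_T=\mathbb E\sum_{t\le T}\Delta_{I_t,A_t}=\mathbb E\sum_{t\le T}\big[H_{I_t}(t)+\hat\Delta_{I_t,A_t}(t)\big].\tag{1}$$

**Definition 2 (Standard instance).** *The features are the $MK$ standard basis vectors of $\mathbb R^{MK}$, the prior is $\mathcal N(0,I)$, and $\sigma=1$. The distribution $\beta$ is arbitrary.*

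On this instance the posteriors are independent $\mathcal N(\hat\mu_{m,a},1/n_{m,a})$, where the *count* $n_{m,a}$ is one plus the number of observations of $(m,a)$.

All asymptotics are as $T\to\infty$. The symbols $\lesssim$, $\asymp$ and $C$ involve constants that may depend on the features, prior, $\sigma$ and $\beta$. A *dyadic* number is an integer power of two.

## 3 Analysis of the Baseline Algorithm and the Lower Bounds

### 3.1 Regret of CGT-UCB

The confidence gate of CGT-UCB leaves gaps of order $T^{-1/3}$ unresolved. Such gaps have prior probability of order $T^{-1/3}$, which limits its performance for every number of actions.

**Theorem 1.** *On the standard instance, CGT-UCB with the Bayesian tuning of Anonymous (2026, Theorem 4) has $\mathrm{BR}_T=\Omega(T^{1/3})$.*

### 3.2 Regret lower bounds for strategyproof algorithms

**Theorem 2.** *On the standard instance, every strategyproof policy satisfies:*

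1. *$\mathrm{BR}_T=\Omega(\log^2T)$ for all $M,K\ge2$;*
2. *$\mathrm{BR}_T=\Omega(T^{1/3})$ if $M\ge3$ and $K=2$;*
3. *$\mathrm{BR}_T=\Omega(T^{2/9})$ if $M=K=2$;*
4. *$\mathrm{BR}_T=\Omega(\log^3T)$ if $M\ge3$ and $K=3$.*

The proofs are in Appendix A. For intuition on the exponent $2/9$, suppose type 2 firmly prefers action $b$, while type 1 is nearly tied between $a$ and $b$. While $a$ trails in type 1's estimate, giving it to type 1 forces the system to give it to type 2 as well. While $a$ leads, there is no such cost.

When the posterior standard deviation is $s$, a near tie has probability about $s$. Collecting $T^{2/3}$ samples of $a$ at that point therefore costs about $s^2T^{2/3}$ in expectation. Otherwise, with probability about $T^{-2/3}/s$, action $a$ keeps trailing and ends within $T^{-1/3}$ of a tie, which costs $T^{2/3}$. The two expected costs agree at $s=T^{-2/9}$.

## 4 Exploration through Truthful Offers

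Both algorithms use the following allocation. In $\mathrm{Offer}(m,x)$, type $m$ receives action $x$. Every other type receives a distribution that maximizes its estimated reward over
$$\mathcal Q=\{q:\langle q,\hat\mu_m\rangle\le\hat\mu_{m,x}\}.$$
This is the usual menu construction of mechanism design. Its use of a bad outcome for screening resembles money burning (Hartline & Roughgarden, 2008).

**Lemma 1.** *Offers and their mixtures are strategyproof. Under $\mathrm{Offer}(m,x)$, the estimated loss $\langle q_j,\hat\Delta_j\rangle$ of any type $j$ is at most $\hat D_j\hat\Delta_{m,x}/\hat D_m$, where $0/0=0$. For $j\ne m$, it is zero if $\hat\mu_{m,\hat a_j}\le\hat\mu_{m,x}$.*

### 4.1 Arbitrary features

Let $r_m=\dim\operatorname{span}\{\phi(m,a)-\phi(m,b):a,b\in[K]\}$. Types with $r_m=0$ have no regret. Let the *rank* $r$ be the smallest positive $r_m$, and set
$$\rho(s)=\begin{cases}(Ts^3)^{1/6}\,\mathbf 1\{Ts^3\ge1\},&r=1,\\ \sqrt{2\log T},&r\ge2.\end{cases}$$
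As in Lai (1987), letting the threshold depend on the precision avoids an extra logarithm.

**Algorithm 1: Truthful Offers.** In each round:

1. Compute the posterior standard deviation $s_{m,a}$ of $\mu_{m,a}-\mu_{m,\hat a_m}$. Call $a$ *open* for $m$ if $\hat\Delta_{m,a}<s_{m,a}\rho(s_{m,a})$.
2. If $m$ has no open action, set $x_m=\hat a_m$. Otherwise select its open action $a$ with the largest $s_{m,a}$. Let $x_m$ be whichever of $a$ and $\hat a_m$ has been observed less often for $m$.
3. Use the allocation $M^{-1}\sum_m\mathrm{Offer}(m,x_m)$.

**Theorem 3.** *For any fixed features, nondegenerate Gaussian prior and full-support $\beta$, Algorithm 1 is strategyproof. Its Bayesian regret is $O(T^{1/3})$ if $r=1$, $O(\log^3T)$ if $r=2$, and $O(\log^2T)$ if $r\ge3$.*

The standard instance has $r=K-1$. By Theorem 2, none of these bounds can be improved for all instances of the given rank.

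### 4.2 Two types

Now consider the standard instance with $M=2$ and $K\in\{2,3\}$. Put $L=12\log T$, $w_n=\sqrt{L/n}$ and $N=T^{2/3}$. The algorithm uses a minimum count $g$ and a stockpile target $f$. For $K=2$, set
$$g(l)=2l\max\{N/l,l/N\}^{1/8},\qquad f(l)=\sqrt l\min\{l,N^{2/3}\},\qquad \rho_l=(N/l)^{1/16}\mathbf 1\{l\le N\}.$$
For $K=3$, with a sufficiently large absolute constant $G\ge2$, set
$$g(l)=Gl,\qquad f(l)=Ll\big(1+1/(\hat D_1+w_l)\big)^{1/2},$$
where $\hat D_1$ is evaluated at step (a) below.

**Algorithm 2: Truthful Offers with Stockpiling.**

*Phase 1.* Assign uniformly random actions until some type $j$ has an action $b$ whose estimate leads all others by more than $6w_n$, where $n=\min_an_{j,a}$. Name that type 2. From now on, counts and estimates refer to type 1. To *offer* $x$ means to use $\mathrm{Offer}(1,x)$ until one agent of type 1 arrives.

*Phase 2.* Call all actions other than $b$ *rivals*. Offer each rival until its count is at least $n_b$. Then repeat the following steps, where the *level* $l$ is the current $n_b$.

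- **(a)** Remove each rival with $\hat\mu_x<\hat\mu_b-6w_l$. If no rival remains, or one has $\hat\mu_x>\hat\mu_b+6w_l$, go to Phase 3.
- **(b) Stop.** If $K=2$ and the rival has $n_x<g(l)$ and $\sqrt l\,|\hat\mu_x-\hat\mu_b|\ge\rho_l$, play greedily in all remaining rounds.
- **(c) Top up.** Offer each rival until its count is at least $g(l)$.
- **(d) Stockpile.** While some rival has $\hat\mu_x\ge\hat\mu_b$ and $n_x<f(l)$, offer it.
- **(e)** Offer $b$.

*Phase 3.* Repeatedly offer a maximizer of $\hat\mu_x+w_{n_x}$ among the actions with $\hat\mu_x\ge\hat\mu_b$.

**Theorem 4.** *On the standard instance with $M=2$, Algorithm 2 is strategyproof. Its Bayesian regret is $O(T^{2/9})$ for $K=2$ and $O(\log^2T)$ for $K=3$.*

The proofs are in Appendix B. Theorems 2–4 together establish the last two rows of Table 1. Neither algorithm needs to know $\beta$.

## 5 Conclusion

On the standard Gaussian instance, the optimal strategyproof Bayesian regret has one of four orders: $T^{1/3}$, $T^{2/9}$, $\log^3T$ or $\log^2T$. These fixed-instance rates are consistent with the $\Omega(T^{2/3})$ minimax bound, whose instances vary with $T$. The leading constants remain open, as does the exact rate for each individual feature map beyond the standard instance.

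## A Missing Details for Section 3

### A.1 A Brownian representation

We omit the type index for type 1 and condition on the means of all other types. By independence, this leaves type 1's posterior unchanged. After round $T$, append fictitious rounds in which type 1 takes the actions cyclically, so that all stopping times below are finite.

Let $X=\mu_1-\mu_2$, with posterior mean $\hat X_t$ and variance $v_t=1/n_1(t)+1/n_2(t)$. Note that $v_{t+1}\ge v_t/2$. Given the history and the current type and action, $\hat X_{t+1}-\hat X_t$ is $\mathcal N(0,v_t-v_{t+1})$. Interpolating with independent Brownian bridges gives a path $Z$ with
$$Z(v_t)=\hat X_t,\qquad Z(0)=X,$$
such that $u\mapsto Z(2-u)$ is a standard Brownian motion. Given $\mathcal F_\tau$ at a stopping time $\tau$, the path $u\mapsto Z(v_\tau-u)-\hat X_\tau$ is again a standard Brownian motion.

Suppose $v_\tau\in[\varepsilon^2/2,\varepsilon^2]$. To *relabel at $\tau$* means to order actions 1 and 2 so that $n:=n_1(\tau)\le n_2(\tau)$, changing the signs of $X$ and $Z$ if needed. Then $v_\tau/2\le1/n\le v_\tau$, so
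$$\varepsilon^{-2}\le n\le4\varepsilon^{-2},\qquad n_1(t)\ge2n\Rightarrow v_t\le\tfrac34v_\tau,\qquad n_1(t)\le3n\Rightarrow v_t\ge\tfrac16v_\tau.\tag{2}$$

**Lemma 2.** *Let $\varepsilon=T^{-1/3}$ and relabel at the first time $\tau$ with $v_\tau\le\varepsilon^2$. Under any policy, with probability $\gtrsim\varepsilon$, both $X\in[\varepsilon,2\varepsilon]$ and $\hat X_t<0$ whenever $2n\le n_1(t)\le3n$. This also holds conditionally on $\mu_3,\dots,\mu_K$.*

*Proof.* With probability $\gtrsim\varepsilon$, we have $|Z|\le\varepsilon$ on $[\varepsilon^2/2,\varepsilon^2]$. Hence $\Pr(|\hat X_\tau|\le\varepsilon)\gtrsim\varepsilon$. Given such a history, Brownian scaling gives a constant probability that $Z<0$ on $[v_\tau/6,3v_\tau/4]$ and $Z(0)\in[\varepsilon,2\varepsilon]$. Now apply (2). Conditioning on the other means does not affect the representation. ∎

### A.2 Proof of Theorem 1

CGT-UCB is greedy unless its gate triggers exploration of some pair $(m,a)$. Its Bayesian tuning has squared confidence radius of order $\log T$, and gate threshold $\gtrsim(\log^2T/T)^{1/3}$. Inequality (73) of Anonymous (2026) bounds the gate statistic by twice the radius divided by $\sqrt{n_{m,a}}$. A triggered pair therefore has $n_{m,a}\lesssim T^{2/3}(\log T)^{-1/3}$.

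By constraint (10) of that paper, the pair is observed with probability at least $\beta_m/M$. A Chernoff bound shows that, except with probability $e^{-\Omega(T^{2/3})}$, fewer than $T^{2/3}$ rounds are non-greedy and type 1 arrives at least $\beta_1T/2$ times.

The sum $\mu_1+\mu_2$ is independent of $|X|$. So for a large constant $B$, the event $\{|X|\le2\varepsilon,\ \min(\mu_1,\mu_2)<-B\}$ has at most half the probability guaranteed by Lemma 2. With constant probability, $\mu_a<-B$ for all $a\ge3$. Thus, with probability $\gtrsim\varepsilon$, the event of Lemma 2 and the Chernoff event both hold, and action 1 beats every other action by at least $\varepsilon$.

Reaching $n_1=3n$ would then require $n\ge T^{2/3}$ non-greedy rounds, so it does not happen within the horizon. Hence $\mathrm{BR}_T\gtrsim\varepsilon^2(\beta_1T/2-12T^{2/3})\gtrsim T^{1/3}$. ∎

### A.3 Proof of Theorem 2

**Part 1.** This is the classical bound of Lai (1987) and does not use incentives. We include a short argument. Condition on an arrival sequence with $T_1\ge\beta_1T/2$ agents of type 1, and on $\mu_2,\dots,\mu_K\in[-1,1]$ with maximum $x$. Let $R_\pm$ be the regret when $\mu_1=x\pm\varepsilon$, and let $k$ be the expected number of type 1 pulls of action 1 in the minus case.

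Then $R_-\ge\varepsilon k$, and the Bretagnolle–Huber inequality gives $R_-+R_+\ge\varepsilon T_1e^{-2\varepsilon^2k}/4$. So $R_-+R_+\gtrsim(\log T)/\varepsilon$ for $\varepsilon\in[T^{-1/4},1]$. Integrating over $\varepsilon$ proves the claim.

**The cost of incentives.** For the other parts, restrict to values of the other types' means at which type 2 prefers action 2 to all others by at least one. If $M\ge3$, also require type 3 to prefer action 1 by at least one. Call these actions *anchored*. The restriction has constant probability, so it suffices to bound the conditional regret $R$.

A round $t\le T$ pays a *toll* of $\hat\Delta_{A_t}/\hat D$ if type 1 arrives and her greedy action is anchored. Let $\Pi$ be the total toll.

**Lemma 3.** *We have $R\gtrsim\mathbb E\Pi$. For every finite stopping time $\nu$, we have $R\gtrsim\mathbb E[\min(\nu,T)H(\nu)]$.*

*Proof.* If type $j$ anchors $\hat a$, strategyproofness gives
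$$\langle q_1,\hat\Delta\rangle\le\langle q_j,\hat\Delta\rangle\le\hat D\,(1-q_j(\hat a)).$$
Type $j$ contributes regret at least $\beta_j(1-q_j(\hat a))$ in this round, which proves the first claim. Optional stopping gives $\mathbb E[H(\nu)\mathbf 1\{\nu\ge t\}]\le\mathbb EH(t)$. Summing over $t\le T$ and using type 1's part of (1) proves the second. ∎

For $K=2$, we have $H(\nu)=\mathbb E_\nu X^+$ when $\hat X_\nu<0$. Suppose that on an event $\mathcal C$ we have $\hat X_\nu<0$ and $X\gtrsim T^{-1/3}$, and that $\nu\le T$ implies $\Pi\ge T^{2/3}$. Splitting $\mathcal C$ according to whether $\nu\le T$, Lemma 3 yields
$$R\gtrsim T^{2/3}\Pr(\mathcal C).\tag{3}$$

**Part 2.** Both actions are anchored. Apply (3) to the event of Lemma 2, with $\nu$ the first time that $n_1=3n$.

**Part 3.** Here we do not relabel. Set $s=T^{-2/9}$ and $n=\lceil T^{2/3}\rceil$, and let $\tau$ be the first time with $v_\tau\le s^2$. As in Lemma 2, the event $\mathcal B=\{\hat X_\tau\in[-2s,-s]\}$ has probability $\gtrsim s$.

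Suppose $\mathcal B\cap\{n_1(\tau)>n\}$ carries at least half of this probability. On it, $\tau\ge n$ and $H(\tau)\gtrsim s$. Lemma 3 gives $R\gtrsim ns^2\gtrsim T^{2/9}$.

Otherwise, consider a history in $\mathcal B\cap\{n_1(\tau)\le n\}$. From distance $x\in[s,2s]$, the Brownian hitting time of zero has density
$$x(2\pi u^3)^{-1/2}e^{-x^2/(2u)}\gtrsim s^{-2}\qquad\text{for }u\in[s^2/4,s^2].$$
So with conditional probability $\gtrsim1/(ns^2)$, the first zero of $Z$ after $\tau$ occurs at a variance in $[1/(4n),1/(3n)]$. After that zero, $X\ge n^{-1/2}$ has constant probability. The resulting event $\mathcal C$ has probability $\gtrsim1/(ns)$.

Let $\nu$ be the first time that $n_1=2n$. For $\tau\le t\le\nu$ we have $v_t>1/(2n)$, so $\hat X_t<0$ on $\mathcal C$. If $\nu\le T$, the last $n$ pulls of action 1 before $\nu$ each pay toll one. Now (3) gives $R\gtrsim1/s=T^{2/9}$.

**Part 4.** Assume $R\le\log^3T$, since otherwise we are done. Let $W=(\mu_1+\mu_2)/2-\mu_3$. Fix dyadic numbers
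$$\varepsilon\in[T^{-1/5},T^{-1/6}],\qquad\delta\in[T^{-1/20},T^{-1/30}].$$
Let $\tau$ be the first time with both $v_\tau\le\varepsilon^2$ and $n_3(\tau)\ge\delta^{-2}$. By Lemma 4, there is an absolute constant $B$ such that, for any constant $Q\ge B$, the event
$$\mathcal B=\{|\hat X_\tau|\le B\varepsilon,\ |\hat W_\tau-3Q\delta|\le B\delta\}$$
has probability $\gtrsim\varepsilon\delta$.

On $\mathcal B\cap\{n_3(\tau)=\delta^{-2}\}$, we have $H(\tau)\ge\mathbb E_\tau(\mu_3-\mu_{\hat a})^+\gtrsim\delta$ and $\tau\ge\varepsilon^{-2}$. By Lemma 3, this event has probability $\lesssim R\varepsilon^2/\delta=o(\varepsilon\delta)$. Remove it from $\mathcal B$. On the remainder, $v_{\tau-1}>\varepsilon^2$, so we may relabel at $\tau$.

Given a remaining history, $Z$ stays in $[-2\varepsilon,-\varepsilon]$ on $[0,3v_\tau/4]$ with probability at least some $p=p(B)>0$. The posterior variance of $W$ is at most $2\delta^2$. By Doob's inequality, $\sup_{t\ge\tau}|\hat W_t-\hat W_\tau|>Q\delta$ has conditional probability at most $2/Q^2$. Choose $Q$ so that $2/Q^2\le p/2$.

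Using (2), we obtain an event $\mathcal C_{\varepsilon,\delta}$ of probability $\gtrsim\varepsilon\delta$ on which
$$\hat X_t\in[-2\varepsilon,-\varepsilon]\quad\text{and}\quad\hat W_t\in[Q\delta,5Q\delta]\qquad\text{whenever }n_1(t)\ge2n.\tag{4}$$
At these times action 2 is greedy, and each pull of action 1 within the horizon pays toll $\gtrsim\varepsilon/\delta$.

Set $k=\lceil(\log T)/100\rceil$, and let $\nu$ be the first time that $n_1=kn$. On $\mathcal C_{\varepsilon,\delta}$ we have $v_\nu\ge\varepsilon^2/(4k)$, so
$$H(\nu)\ge\mathbb E_\nu X^+\ge\varepsilon\Pr\big(\mathcal N(0,1)\ge6\sqrt k\big)\gtrsim\varepsilon T^{-1/5}.$$
Lemma 3 gives $\Pr(\mathcal C_{\varepsilon,\delta},\nu>T)\lesssim R/(\varepsilon T^{4/5})=o(\varepsilon\delta)$. Consequently,
$$\mathbb E[\Pi\,\mathbf 1_{\mathcal C_{\varepsilon,\delta}}]\gtrsim\varepsilon\delta\cdot(k-2)\varepsilon^{-2}\cdot\varepsilon/\delta\gtrsim\log T.$$
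Letting $t\to\infty$ in (4) shows that $|X|\in[\varepsilon,2\varepsilon]$ and $W\in[Q\delta,5Q\delta]$ on $\mathcal C_{\varepsilon,\delta}$. So each outcome lies in at most six of these events. Summing over the $\Theta(\log^2T)$ pairs $(\varepsilon,\delta)$ gives $R\gtrsim\mathbb E\Pi\gtrsim\log^3T$. ∎

## B Missing Details for Section 4

*Proof of Lemma 1.* Every type, including $m$, receives a favorite element of $\mathcal Q$, so an offer is strategyproof. The constraints are linear, so mixtures are too.

Let $p=\hat\Delta_{m,x}/\hat D_m$. Put mass $1-p$ on $\hat a_j$ and mass $p$ on type $m$'s estimated worst action. This distribution lies in $\mathcal Q$ and costs type $j$ at most $p\hat D_j$. Finally, if $\hat\mu_{m,\hat a_j}\le\hat\mu_{m,x}$, the point mass on $\hat a_j$ lies in $\mathcal Q$. ∎

Uniform and greedy allocations are also strategyproof, so both algorithms are.

Below, $\Gamma$ denotes $Ce^{C\|\theta^*\|}$, where $C$ may change between lines. The product of $\Gamma$ and the prior density is at most a constant times a Gaussian density. In particular, fixed linearly independent linear forms $X_i$ of $\theta^*$ satisfy
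$$\mathbb E\Big[\Gamma\prod_i\mathbf 1\{|X_i|\le x_i\}\Big]\lesssim\prod_i\min(1,x_i).\tag{5}$$
A nonzero form $X=\mu_{m,a}-\mu_{m,b}$ extends to $r$ linearly independent differences for type $m$, each bounded in absolute value by $D_m$. Since $\min(1,w/D)=\int_w^\infty wx^{-2}\mathbf 1\{D\le x\}\,dx$, (5) gives
$$\mathbb E\big[\Gamma\,\mathbf 1\{|X|\le Cw\}\min(1,w/D_m)\big]\lesssim\begin{cases}w,&r=1,\\w^2\log(2+1/w),&r=2,\\w^2,&r\ge3.\end{cases}\tag{6}$$

### B.1 Proof of Theorem 3

Fix a type $m$ and omit its index. By (1), it suffices to bound the sum over rounds of $H$ and of the estimated losses in $\mathrm{Offer}(m,x_m)$. Every nonzero $s_a$ satisfies $T^{-1/2}\lesssim s_a\lesssim1$, and
$$H\le\sum_a\mathbb E_t(\mu_a-\mu_{\hat a})^+\le\sum_{a:s_a>0}s_ae^{-\hat\Delta_a^2/(2s_a^2)}.\tag{7}$$

**Actions that are not open.** For $r\ge2$, each such term is $O(1/T)$. For $r=1$, let $X=\mu_a-\mu_{\hat a}$ and $z=\hat\Delta_a/s_a\ge\rho(s_a)$. Jensen's inequality gives $\mathbb E_te^{-|X|/s_a}\ge e^{-z-1}$, and $e^{-z^2/2}\lesssim e^{-2z}$. So if $s_a\in(u/2,u]$, the term is $\lesssim ue^{-\rho(u/2)}\mathbb E_te^{-|X|/u}$. Summing over action pairs and dyadic $u$, the expected contribution per round is
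$$\lesssim\sum_uu^2e^{-\rho(u/2)}\lesssim T^{-2/3}.$$

**Open actions.** If there are none, the offer has no estimated loss. Otherwise let $a$ be the selected action, and put $s=s_a$, $w=s\rho(s)\ge s$ and $X=\mu_a-\mu_{\hat a}$. By Lemma 1, the open terms of (7) and the offer together cost
$$\lesssim s+\|\hat\theta_t\|\min(1,w/\hat D)\lesssim(1+\|\hat\theta_t\|)\min(1,w/\hat D).\tag{8}$$

Every action $c$ has $s_c\le\max(s,\hat D)$. Indeed, if $s_c>s$, then $c$ is not open and $\rho(s_c)\ge1$, so $s_c\le\hat\Delta_c$. Markov's inequality now shows that, with posterior probability at least $1/2$,
$$|X|\le Cw,\qquad D\le C(\hat D+w),\qquad\|\theta^*-\hat\theta_t\|\le C.$$
Thus (8) is $\lesssim\mathbb E_tF_w$, where $F_w$ is the integrand of (6). Note that $F_w$ is nondecreasing in $w$.

Fix the pair $\{a,\hat a\}$ and a dyadic range $s\in(u/2,u]$. In each such round, $x_m$ has fewer than $16\sigma^2/u^2$ observations, and it gains one with probability at least $\beta_m/M$. Given $\theta^*$, the expected number of these rounds is therefore $O(u^{-2})$. Their total expected cost is $\lesssim u^{-2}\mathbb EF_{u\rho(u)}$.

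For $r=1$, (6) bounds the sum over ranges by $\sum_{u\ge T^{-1/3}}T^{1/6}u^{-1/2}\lesssim T^{1/3}$. For $r=2$, each of the $O(\log T)$ ranges costs $O(\log^2T)$. For $r\ge3$, each costs $O(\log T)$. ∎

### B.2 Proof of Theorem 4

Generate the noise for each type–action pair in advance, and let $V(n)$ be the sum of its first $n-1$ terms. The pair's posterior mean at count $n$ is
$$Y(n)=\mu+(V(n)-\mu)/n.$$
Let $\mathcal E$ be the event that $|Y(n)-\mu|\le w_n$ for all pairs and all $n\le T+1$. Since $Y(n)-\mu\sim\mathcal N(0,1/n)$, we have $\mathbb E[\Gamma\mathbf 1_{\mathcal E^c}]\lesssim T^{-2}$. All pathwise statements below are on $\mathcal E$.

**Phase 1.** Also generate an infinite sequence of arrivals and uniform actions. Let $\zeta$ be the supremum of $t/n_{j,a}(t)$ over all $t,j,a$ for that sequence. It is independent of the means and noise, and it has all moments by a Chernoff bound.

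Let $\gamma_j$ be the smallest distance between two means of type $j$. That type passes the test once $8w_n<\gamma_j$. So the length of Phase 1, and the first level of Phase 2, are at most $\min(t_1,t_2)$, where
$$t_j=\min\{T,C\zeta(1+L/\gamma_j^2)\}\ge2.$$
By (5),
$$\mathbb E[\Gamma\min(t_1,t_2)]\lesssim L^2,\qquad\mathbb E[\Gamma t_j^{1/2}]\lesssim L^{3/2},\qquad\mathbb E[\Gamma t_j^{1/4}]\lesssim L^{1/4}.\tag{9}$$
Hence Phase 1 and the initial offers of Phase 2 cost $O(L^2)$.

By symmetry, we bound the remaining cost on the event that the original type 2 passes the test. We omit the index of type 1. Note that $t_2$ is independent of type 1's means and noise.

**The regret of type 2.** Action $b$ is optimal for type 2 and stays greedy for it. By (1), its remaining regret is therefore its estimated loss, up to $O(1)$. Lemma 1 shows that this loss vanishes outside top-ups. We have $\hat D_2\le\mathbb E_tD_2$, and $I_t$ is independent of $(\theta^*,\mathcal F_t)$. So we may account for type 2 by charging $\Gamma\hat\Delta_x/\hat D$ to each top-up pull of $x$ by type 1.

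**Accuracy.** At level $l$, every rival has count at least $l$. A rival removed at level $l'$ has $\mu_x<\mu_b-4w_{l'}$, and its estimate stays below that of $b$. If the algorithm continues past step (a), then $b$ and every remaining rival satisfy, throughout the level,
$$|\mu_x-\mu_b|\le8w_l,\qquad\Delta_x\le16w_l,\qquad\hat\Delta_x\le18w_l.\tag{10}$$
All estimation errors are at most $\max(w_l,D/4)$. Hence $|\hat D-D|\le2w_l+D/2$, and
$$\hat D+w_l\asymp D+w_l.\tag{11}$$

**Step (e) and Phase 3.** By (10), step (e) pulls a suboptimal $b$ at most $O(L/\Delta_b^2)$ times. On entry to Phase 3, the optimal action is either $b$ or a rival whose mean exceeds $\mu_b+4w_l$. It is therefore always eligible, so $x$ is pulled only when $\Delta_x\le2w_{n_x}$. By (5), these pulls cost $\lesssim\sum_x\mathbb E\min(T\Delta_x,L/\Delta_x)\lesssim L^2$.

**Stockpiling.** Suppose $b$ is optimal. Let $\ell_x$ be the largest $l$ such that $Y_x(i)\ge Y_b(l)$ for some $i\ge l$, or zero if there is none. Action $x$ is stockpiled only at levels $l\le\ell_x$. With $\xi$ as in (16), the event $\ell_x\ge l$ implies $\Delta_x\le\xi_x(l)+\xi_b(l)+2\|\theta^*\|/l$. Therefore
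$$\Pr(\ell_x\ge l\mid\theta^*)\le\Gamma e^{-\Delta_x\sqrt l}.\tag{12}$$

For $K=2$, stockpiling causes regret only if $b$ is optimal. We have $f(\ell)\le f(\Delta^{-2})\max(1,\ell\Delta^2)^{3/2}$. By (12) and (5), the expected regret is
$$\lesssim\mathbb E\big[\Gamma\min\{|\mu_x-\mu_b|^{-2},N^{2/3}\}\big]\lesssim N^{1/3}.$$

For $K=3$, (11) gives $f(l)\lesssim Ll(1+D^{-1/2})$. While both rivals remain, $l\lesssim L/D^2$. Stockpiling at these levels costs $\lesssim L^2(D^{-1}+D^{-3/2})$, which has expectation $O(L^2)$ because $\Pr(D\le x)\lesssim x^2$.

When one rival $x$ remains, stockpiling causes regret only if $b$ is optimal. By (12), its expected cost given $\theta^*$ is at most $\Gamma(1+D^{-1/2})\min(T\Delta_x,L/\Delta_x)$. Since $D\ge|\mu_c-\mu_b|$ for the third action $c$, this also has expectation $O(L^2)$.

**Shortages.** It remains to bound top-ups and stopping. Call $x$ *short* at level $l$ if it is a rival with $n_x<g(l)$ when step (b) is reached. Both costs require a shortage.

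For dyadic $l$, let $\mathcal B_l$ be the event that $x$ is short at some level in $[l,2l)$. Suppose $k\ge t_2$, $n<l$, and $f(i)\ge g(2l)$ for all levels $i\in[k,n]$. On $\mathcal B_l$, the stockpile target was missed at each of these levels, so step (d) ended with $\hat\mu_x<\hat\mu_b$. Therefore
$$Y_b(i)\ge\inf_{i'\ge g(i)}Y_x(i')\quad\text{for all integers }i\in[k,n].\tag{13}$$
This event does not depend on the policy, and Lemma 5 bounds its probability. Write $X=\mu_x-\mu_b$.

**Shortages for $K=2$.** Let $z=l/N$ and $k_l=f^{-1}(g(2l))$. Then
$$\sqrt{k_l}\asymp N^{1/3}\max(z^{7/24},z^{9/8})\gtrsim N^{1/24}\gtrsim L^{3/2}.$$
For $u\ge1$, apply Lemma 5 with $k=\max(k_l,t_2)$ and $n=l/(2u^2)$. Its sum $S$ is bounded by two geometric series, so $S=O(1)$. Together with (5) and (9), this yields
$$\mathbb E\big[\Gamma\,\mathbf 1_{\mathcal B_l}\mathbf 1\{|X|\le u/\sqrt l\}\big]\lesssim u^2\sqrt{k_l}/l.\tag{14}$$
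The contribution of $\mathcal E^c$ is absorbed in this bound.

Top-ups at levels in $[l,2l)$ occur only if $l\le N$. There are at most $g(2l)$ of them, each costing at most $\Gamma$. At the time $\nu$ when the first begins, $|\hat X_\nu|\le\rho_l/\sqrt l$, and the posterior variance of $X$ is at most $2/l$.

With posterior probability at least $1/2$, both $|X|\le C\rho_l/\sqrt l$ and $\|\theta^*-\hat\theta_\nu\|\le C$. Since the posterior covariance is bounded, $\mathbb E_\nu\Gamma\lesssim\mathbb E_\nu[\Gamma\mathbf 1\{|X|\le C\rho_l/\sqrt l\}]$. By (14), these top-ups cost
$$\lesssim g(2l)\rho_l^2\sqrt{k_l}/l\asymp N^{1/3}z^{1/24}.$$
The sum over dyadic $l\le N$ is $O(N^{1/3})$.

Next, suppose step (b) stops at time $\nu$ and level $i\in[l,2l)$. As $H$ is a supermartingale, type 1's remaining conditional regret is at most $TH(\nu)$. Put $y=\sqrt i\,|\hat X_\nu|\ge\rho_{2l}$. By (7) and Jensen's inequality,
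$$H(\nu)\lesssim l^{-1/2}e^{-y^2/4}\lesssim l^{-1/2}e^{-\rho_{2l}}\,\mathbb E_\nu e^{-\sqrt l|X|}.$$
Summing (14) over integers $u\ge1$ with weights $e^{1-u}$ bounds the expected cost by a constant times
$$Tl^{-3/2}e^{-\rho_{2l}}\sqrt{k_l}=z^{-3/2}e^{-\rho_{2l}}\sqrt{k_l}.$$
For $z\le1/2$, this is $\lesssim N^{1/3}z^{-3/2}\exp(-(2z)^{-1/16})$. For $z>1/2$, it is $\lesssim N^{1/3}z^{-3/8}$. Both dyadic sums are $O(N^{1/3})=O(T^{2/9})$, which proves the case $K=2$.

**Shortages for $K=3$.** Levels below $2L$ contain $O(L)$ top-ups. Fix a dyadic $l\ge L$, and put
$$w=w_l\le1,\qquad n=l/(64L),\qquad\lambda_i=1+1/(D+w_i).$$
By (10), a shortage requires $|X|\le8w=n^{-1/2}$. For $i\le n$ we have $\lambda_i\ge\lambda_n\sqrt{i/n}$, so (11) gives
$$f(i)\gtrsim Ln\lambda_n^{1/2}(i/n)^{5/4}.$$
Thus $\mathcal B_l$ implies (13) with $k=\max(Cn\lambda_n^{-2/5},t_2)$, for $C$ large enough in terms of $G$.

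For $k\le n$, the sum in Lemma 5 satisfies $S\le G^{-1/2}\log_2(n/k)$. Choose $G$ so that $e^{C_0S}\le(n/k)^{1/4}$. Since $\lambda_n^{-1}\le D+8\sqrt L\,w$, we obtain
$$\Pr(\mathcal B_l\cap\mathcal E\mid\theta^*,\zeta)\le\Gamma(k/n)^{1/4}\le\Gamma\big(D^{1/10}+L^{1/20}w^{1/10}+t_2^{1/4}w^{1/2}\big).\tag{15}$$
The first inequality is trivial when $k>n$.

The levels in $[l,2l)$ contain $O(L/w^2)$ top-ups. By (10) and (11), each costs at most $\Gamma\min(1,w/D)$. For the first term of (15), use $\min(1,w/D)D^{1/10}\le w|\mu_c-\mu_b|^{-9/10}$ and (5). For the other two, use (6) and (9). The expected cost of these levels is
$$\lesssim L\Big[1+\log(2+1/w)\big(L^{1/20}w^{1/10}+L^{1/4}w^{1/2}\big)\Big].$$
Summing over dyadic $l\le T$ gives $O(L\log T+L^{5/4})=O(\log^2T)$. ∎

## C Technical Lemmas

**Lemma 4.** *Let $X,W$ be as in Appendix A, with $\varepsilon,\delta\in(0,1]$ and $|y|\le1$. Suppose their posterior variances at a finite stopping time $\tau$ are at most $\varepsilon^2$ and $2\delta^2$, respectively. Then, for an absolute constant $B$,*
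$$\Pr\big(|\hat X_\tau|\le B\varepsilon,\ |\hat W_\tau-y|\le B\delta\big)\gtrsim\varepsilon\delta.$$

*Proof.* Let $U=(X/\varepsilon,(W-y)/\delta)$. Its prior density gives $\Pr(\|U\|\le1)\gtrsim\varepsilon\delta$ and $\mathbb Ee^{-\|U\|}\lesssim\varepsilon\delta$. Its posterior covariance has trace at most 3. So if $u=\|\mathbb E_\tau U\|\ge1$, then
$$\Pr(\|U\|\le1\mid\mathcal F_\tau)\le e^{-(u-1)^2/6},\qquad\mathbb E_\tau e^{-\|U\|}\ge e^{-u-2}.$$
The ratio of these bounds tends to zero as $u\to\infty$. For large $B$, it follows that $\Pr(\|U\|\le1,\ u>B)\le\frac12\Pr(\|U\|\le1)$. Hence $\Pr(u\le B)\gtrsim\varepsilon\delta$. ∎

We use two standard inequalities (Boucheron et al., 2013). Harris's inequality says that increasing functions of independent variables are nonnegatively correlated. Gaussian concentration says that a finite-valued supremum $F$ of a countable centered Gaussian process with variances at most $v$ satisfies $\mathbb Ee^{cF}\le e^{c\mathbb EF+c^2v/2}$.

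Doob's inequality for the reverse martingale of sample means, followed by Gaussian concentration, gives for $l\ge1$
$$\xi(l):=\sup_{i\ge l}|V(i)|/i,\qquad\mathbb E\xi(l)\lesssim l^{-1/2},\qquad\mathbb Ee^{\sqrt l\,\xi(l)}\lesssim1.\tag{16}$$

The next lemma adapts the optional-stopping method for random walks above a moving boundary, as in Denisov et al. (2018). Here the boundary is generated by a second random walk.

**Lemma 5.** *Let $g$ be nondecreasing with $g(l)\ge l$, let $k\ge2$, and suppose $|\mu_x-\mu_b|\le n^{-1/2}$. Put $l_j=2^j\lceil k\rceil$ and $S=\sum_{j\ge0:\,l_{j+1}\le n}\sqrt{l_j/g(l_j)}$. Given $\theta^*$, event (13) has probability at most $\Gamma\sqrt{k/n}\,e^{C_0S}$. All constants are absolute.*

*Proof.* The claim is trivial if $l_0>n$. Otherwise, let $J$ be the largest index with $l_J\le n$. Condition also on the noise of action $x$. For each $j<J$, event (13) implies
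$$V_b(i)\ge-h_j\ \text{ for }l_j\le i\le l_{j+1},\qquad h_j:=3\|\theta^*\|+2l_jn^{-1/2}+2l_j\xi_x(g(l_j)).$$
Let $\mathcal A_j$ be the event that these constraints hold on the first $j$ intervals, and put $m_j=\mathbb E[V_b(l_j)^+\mathbf 1_{\mathcal A_j}]$. Then $m_0\le\sqrt k$, and Harris's inequality gives $m_j\gtrsim\sqrt{l_j}\Pr(\mathcal A_j)$.

On $\mathcal A_j\cap\{V_b(l_j)\ge-h_j\}$, run the walk until it falls below $-h_j$ or reaches time $l_{j+1}$. The conditional mean overshoot of a standard Gaussian step is at most one. Since $V_b(l_{j+1})^+\le V_b(l_{j+1})+h_j$ on $\mathcal A_{j+1}$, optional stopping gives
$$m_{j+1}\le m_j+(h_j+1)\Pr(\mathcal A_j)\le m_j\big(1+C(h_j+1)/\sqrt{l_j}\big).$$
Multiplying these inequalities yields
$$\Pr(\mathcal A_J)\le\Gamma\sqrt{k/n}\,e^{CF},\qquad F=\sum_{j<J}\sqrt{l_j}\,\xi_x(g(l_j)).$$

It remains to average over the noise of $x$. By (16), $\mathbb EF\lesssim S$. Moreover, $F$ is the supremum of the variables $\sum_{j<J}\pm\sqrt{l_j}\,V_x(i_j)/i_j$ over all signs and indices $i_j\ge g(l_j)$. Each has variance at most
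$$2\sum_{j<J}\sum_{j'\le j}\frac{\sqrt{l_jl_{j'}}}{g(l_j)}\lesssim\sum_{j<J}\frac{l_j}{g(l_j)}\le S.$$
Gaussian concentration gives $\mathbb Ee^{CF}\le e^{C_0S}$, which proves the lemma. ∎
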